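# Exact Preservation Synthesis for Deterministic Parametric Timed Automata with Bounded Timing Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a parametric timed automaton (PTA) and a reference valuation, which valuations yield the same untimed language, or the same traces? We compute this set exactly for deterministic PTA (at most one edge per location and action) with any number of clocks and rational parameters. The algorithm applies to every polyhedral domain on which the ratios of clock bounds to positive lower bounds are bounded. The answer is a finite union of convex polyhedra, although parametric reachability is undecidable on such domains. It follows that robust language and trace preservation are decidable for deterministic PTA at every valuation where no parametric lower bound vanishes. If the parameters are also positive, deciding whether the language is constant around the valuation is PSPACE-complete. With no restriction on the domain or the reference valuation, we show that the preservation problems are undecidable for deterministic PTA with two clocks.

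**Keywords:** parametric timed automata, inverse method, language preservation, robustness, distance automata.

## 1. Introduction

**Timed Automata.** A timed automaton [AD94] is verified for fixed timing constants, which are rarely known exactly. Conclusions about its untimed behaviour carry over to any other constants that produce the same untimed language, so one would like to know what those constants are. Preservation of the language has been shown decidable for particular perturbations, notably a small uniform enlargement of the guards under assumptions on the automaton [San11], and the sampling of time [AKY10].

**Parametric Timed Automata.** Parametric timed automata (PTA) [AHV93] let the constants vary independently. Almost every question about them is undecidable [And19]. For instance, one cannot decide whether some valuation reaches a given location, even with one rational parameter in $[1,2]$ [Mil00], or with two clocks and two integer parameters [TW26].

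The *inverse method* [ACEF09] searches for valuations with the same traces as a reference valuation. It need not terminate. André, Lime and Markey [ALM20] proved that the existence of another such valuation is undecidable. So is the robust version, which asks for a whole segment of valuations. They gave a variant of the inverse method for deterministic PTA, again with no general guarantee of termination. Their positive results concern deterministic PTA with one clock, or with one integer parameter used only as a lower bound or only as an upper bound. For bounded domains, André, Lime and Roux [ALR23] gave a terminating algorithm that finds all integer solutions but may miss rational ones.

The reductions of [ALM20] hide the computation of a counter machine behind equally labelled edges. They leave open the deterministic case, which is the case where the inverse method aims at an exact answer.

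**Our Contributions.** A set of valuations has *bounded spread* if, on this set, the ratios of clock bounds to positive lower bounds are bounded. When clocks are compared with single parameters and constants, every closed bounded box of positive valuations has bounded spread. We prove the following results for deterministic PTA, in the sense of [ALM20]. The numbers of clocks and parameters are arbitrary.

1. On a polyhedral domain of bounded spread, the valuations preserving the language (equivalently, the traces) form a computable finite union of convex polyhedra. All four preservation problems are therefore decidable on such domains (Theorems 4.1 and 5.1).
2. With no restriction on the domain, the robust problems are decidable at every reference valuation where no parametric lower bound vanishes (Theorem 5.3).
3. If that valuation also has positive entries, deciding whether the language is constant on a neighbourhood of it is PSPACE-complete (Theorem 5.4).
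4. Without these hypotheses, all four problems are undecidable with two clocks (Theorem 3.1).

The first result holds for automata that can simulate counter machines. The reason is that preserving the language requires *all* paths of the reference automaton to remain feasible, and these paths form a regular set. We describe proofs of infeasibility by an automaton whose weights depend on the parameters. Under bounded spread, feasibility of the reference paths forces every cycle of this automaton to have nonnegative weight. The absence of new paths then becomes a universality question with nonnegative weights.

For fixed weights, nonnegativity is known to make universality decidable [ABK22]. We solve the parametric question by combining Hashiguchi's limitedness theorem [Has82] with Maclagan's finiteness theorem for antichains [Mac01]. Weighted automata that read constraint graphs appear in [BIL09], and limitedness was applied to timed automata in [AKY10].

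**Outline.** Section 2 gives the definitions and Section 3 the undecidability result. Section 4 constructs the synthesis algorithm. Section 5 derives the decision procedures, and Section 6 summarizes the results.

## 2. Definitions

### 2.1. Constraints

Let $X$ be a finite set of clocks and let $d$ be the number of parameters. A *valuation* is a vector $u\in\mathbb Q_{\ge0}^d$. A *term* is an affine function of the parameters with integer coefficients.

Let $\succ$ range over $\{>,\ge\}$ and $\prec$ over $\{<,\le\}$. An *atom* is a *lower atom* $x\succ a$, an *upper atom* $x\prec b$, or a *parameter atom* $f\succ0$, where $x\in X$ and $a,b,f$ are terms. A *guard* is a finite conjunction of atoms, and an equality abbreviates two atoms. For $z\in\mathbb R^X$ and $Y\subseteq X$, the vector $z[Y]$ is $z$ with its $Y$-coordinates set to zero.

A *convex polyhedron* is a set of valuations defined by finitely many strict or non-strict rational linear inequalities. A *polyhedral set* is a finite union of convex polyhedra. Polyhedral sets are effectively closed under Boolean operations, and their emptiness is decidable.

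### 2.2. Syntax of Parametric Timed Automata

**Definition 2.1.** A PTA $\mathcal A$ has finitely many locations, an initial location $\ell_0$, and finitely many edges. Each edge has a source, a target, an action, a guard, and a set of clocks to reset. The PTA is *deterministic* if no two edges have the same source and action.

This is the notion of determinism of [ALM20]. It is stronger than requiring equally labelled edges to have disjoint guards.

The *bounds* of $\mathcal A$ are the terms that it compares with clocks. Its *lower bounds* are those occurring in lower atoms.

Omitting invariants loses nothing. One can conjoin each guard with the invariant of its source, and with the invariant of its target in which the reset clocks are replaced by zero. What remains is the requirement that the initial invariant hold at time zero. This is a convex polyhedron, which we assume contains the reference valuation, and with which the sets below can be intersected.

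### 2.3. Semantics of Parametric Timed Automata

A *step* is a pair $(g,Y)$ of a guard and a set of clocks. Every edge determines a step. A *run at $u$* along steps $(g_1,Y_1)(g_2,Y_2)\cdots$ is a sequence of real delays $\delta_i\ge0$ such that, with
$$\nu_0=\mathbf 0,\qquad \mu_i=\nu_{i-1}+\delta_i\mathbf 1,\qquad \nu_i=\mu_i[Y_i],$$
each $\mu_i$ satisfies $g_i$ under $u$. A sequence of steps is *feasible at $u$* if it has such a run.

A *path* is a sequence of consecutive edges starting in $\ell_0$. A run along a path is *maximal* if it is infinite or cannot be extended by a delay and an edge. We write:

- $\mathrm{Paths}(u)$ for the finite paths feasible at $u$;
- $\mathrm{Max}(u)$ for the paths that have a maximal run at $u$;
- $\mathrm{Dead}(u)$ for the finite members of $\mathrm{Max}(u)$.

Following [ALM20], the *language* at $u$ consists of the action sequences of the paths in $\mathrm{Max}(u)$. The *traces* are their alternating sequences of locations and actions.

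**Lemma 2.2.** The sets $\mathrm{Paths}(u)$ and $\mathrm{Dead}(u)$ are effectively regular. Moreover, $\mathrm{Max}(u)=\mathrm{Max}(v)$ if and only if $\mathrm{Paths}(u)=\mathrm{Paths}(v)$ and $\mathrm{Dead}(u)=\mathrm{Dead}(v)$.

*Proof.* Region equivalence is a time-abstract bisimulation of finite index [AD94]. This gives regularity. With König's lemma, it also shows that an infinite path is feasible whenever its finite prefixes are. Thus Paths and Dead determine Max. Conversely, Max determines Dead by definition, and it determines Paths because every finite run extends to a maximal one. ∎

### 2.4. Problems

**Definition 2.3.** Given $\mathcal A$ and a valuation $v$, the *language* (respectively *trace*) *preservation problem* asks whether some $u\ne v$ has the same language (respectively traces) as $v$. The *robust* versions require this of all valuations on the segment $[v,u]$. A problem is posed *over a domain $D$* if $u$, or the whole segment in the robust case, must lie in $D$.

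Put
$$\mathrm{Pres}(v)=\{u:\mathrm{Max}(u)=\mathrm{Max}(v)\}.$$
In a deterministic PTA, a path is determined by its actions. So $\mathrm{Pres}(v)$ is exactly the set of valuations that preserve the language, and also the set of those that preserve the traces. For traces, it suffices that no two edges have the same source, action and target.

**Definition 2.4.** For an integer $H\ge1$, let $K_H$ be the set of valuations $u$ such that
$$f(u)\le H\,a(u)\quad\text{for every bound }f\text{ and every lower bound }a\text{ with }a(u)>0.$$
A domain has *bounded spread* if it lies in some $K_H$. A valuation is *non-degenerate* if no non-constant lower bound vanishes at it.

Each $K_H$ is polyhedral, and every valuation belongs to some $K_H$. Bounded spread does not make a finite exploration of paths sufficient, as the next example shows. It uses the accumulation of small errors observed by Puri [Pur00].

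**Example 2.5.** Consider three edges:

- $\mathsf a$ goes from $\ell_0$ to $\ell_1$, has guard $y=1$, and resets $y$;
- $\mathsf b$ goes back to $\ell_0$, has guard $x\le p\wedge y\le1$, and resets $x$;
- $\mathsf c$ is a loop on $\ell_0$ with guard $x=0\wedge y=1$.

For $p\ge1$, the $n$-th $\mathsf b$ occurs at time $n+\theta_n$, where $\theta_0=0$ and $0\le\theta_n\le\min(1,\theta_{n-1}+p-1)$. Hence $(\mathsf{ab})^n\mathsf c$ is feasible exactly when $n(p-1)\ge1$.

Take the reference value $p=1$ and the domain $[1,2]$. No other value preserves the language. The inverse method excludes the values $p\ge1+1/n$ for one $n$ after another, and never terminates.

## 3. Undecidability for Deterministic PTA in General

**Theorem 3.1.** For deterministic PTA with two clocks and arbitrarily many parameters:

1. the language and trace preservation problems and their robust versions are undecidable, even over $[0,1]^d$;
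2. the non-robust problems are undecidable even at a non-degenerate reference valuation, for rational as well as integer parameters.

*Proof.* It is undecidable whether an integer polynomial $Q(n_1,\dots,n_k)$ has a root in positive integers [Mat93]. From $Q$ we construct a system of constraints of the forms $a+b=c$ and $c=T(a)$, where $T(a)=a(a+1)$. The system has a distinguished variable $p_0$. Its *solutions* are the satisfying assignments of positive integers with $p_0=1$.

To construct it, write $Q=0$ as an equality between two nonzero polynomials with natural coefficients, and name all intermediate results. Express products by
$$T(a+b)=T(a)+T(b)+ab+ab,$$
and the final equality $a=b$ by $a+p_0=c$ and $b+p_0=c$. For each constraint $c=T(a)$, add a variable $a'$ with $a+p_0=a'$. The solutions are then in bijection with the positive integer roots of $Q$.

The variables become parameters. From $\ell_0$, an unguarded edge resetting both clocks $x,y$ enters each of the gadgets below. We write $[a]$ for an edge with guard $x=a$ that resets $x$. Each gadget ends with an *exit* edge into a sink.

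| Gadget | Edges before the exit | Guard of the exit | The exit can be taken iff |
|---|---|---|---|
| $\mathrm{Sum}(a,b,c)$ | $[a]$ | $x=b\wedge y=c$ | $a+b=c$ |
| $\mathrm{Pos}(a,b)$ | none | $x=0\wedge x=a\wedge x<b$ | $a=0<b$ |
| $\mathrm{Div}(a,c)$ | $[a]^*$ | $0<x<a\wedge y=c$ | $a>0$ and $c\notin a\mathbb N$ |
| $\mathrm{Gap}(a,b,c)$ | $[a]^+[b]^+$ | $x=0\wedge y=c\wedge y>0$ | $0<c=ia+jb$ for some integers $i,j\ge1$ |

We include the following gadgets:

- $\mathrm{Pos}(a,b)$ for all pairs of variables;
- $\mathrm{Div}(p_0,a)$ for all variables $a$;
- $\mathrm{Sum}(a,b,c)$ for each constraint $a+b=c$;
- $\mathrm{Div}(a,c)$, $\mathrm{Div}(a',c)$ and $\mathrm{Gap}(a,a',c)$ for each constraint $c=T(a)$.

Finally, we add to each location an idle loop with no guard and no reset, and give all edges distinct actions.

**Lemma 3.2.** The set $\mathrm{Pres}(\mathbf 0)$ consists of $\mathbf 0$ and the positive rational multiples of the solutions.

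*Proof.* The idle loops exclude deadlocks and do not affect feasibility. Paths without an exit are feasible at every valuation. At $\mathbf 0$, exactly the Sum exits can be taken. So $u\in\mathrm{Pres}(\mathbf 0)$ if and only if all sum constraints hold at $u$ and no other exit can be taken.

For $u\neq\mathbf 0$, the Pos gadgets require all entries to be positive. All conditions are homogeneous, so we may scale to $p_0=1$. The gadgets $\mathrm{Div}(p_0,a)$ then require all entries to be integers.

For a constraint $c=T(a)$, the two Div gadgets require $c=t\,a(a+1)$ for an integer $t\ge1$. If $t\ge2$, then $c=ia+j(a+1)$ with $i=a+1$ and $j=(t-1)a$. If $t=1$, any such representation with $j\ge1$ has $a\mid j$, and hence $i\le0$. Thus the Gap exit is blocked exactly when $c=T(a)$. ∎

Part 1 follows by taking $v=\mathbf 0$.

For part 2, we may assume that $Q(1,\dots,1)\ne0$. Apply the construction to $Q\cdot(n_1+\dots+n_k-k)$, and let $v$ be the solution corresponding to $(1,\dots,1)$. Add a gadget consisting of one exit with guard $x=1\wedge x=p_0$. Then $v$ is non-degenerate and $\mathrm{Pres}(v)$ is the set of solutions. It has a second element exactly when $Q$ has a positive integer root. ∎

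Testing divisibility with two clocks goes back to [AHV93]. Recovering multiplication from the least common multiple of consecutive integers is classical; see [Rob49] for definability from successor and divisibility.

**Remark 3.3.** The conclusion of [ALM20] asks whether trace preservation is undecidable with boundedly many clocks and no diagonal constraints. Theorem 3.1 shows that it is.

That conclusion also asks about parametric event-recording automata [AL18], in which each action has its own clock, reset exactly when the action occurs. To treat these, unfold the loop of each Div gadget once, and label each non-idle edge by its target. Then $x$ is the clock of the action entering the current location, and $y$ is the clock of the action entering the gadget. The automaton remains deterministic, so trace preservation is undecidable for this class too.

## 4. An Algorithm for Preservation Synthesis

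The main theorem is about paths, and in this form it holds for every PTA. Determinism is needed only to translate it into a statement about languages.

**Theorem 4.1.** Given a PTA $\mathcal A$, a valuation $v$ and an integer $H\ge1$, the sets
$$\mathrm{Pres}(v)\cap K_H\qquad\text{and}\qquad\{u\in K_H:\mathrm{Paths}(u)=\mathrm{Paths}(v)\}$$
are polyhedral and computable.

We first solve a synthesis problem for weighted automata, and then reduce Theorem 4.1 to it.

### 4.1. Affine Automata

An *affine automaton* $W$ is a nondeterministic finite automaton with one initial state and a term on each transition. Some accepting states are marked *strict*. A *computation* is an accepting run, and its *weight* $F$ is the sum of its terms. It *refutes* $u$ if $F(u)<0$, or if $F(u)=0$ and it ends in a strict state.

We always delete states that lie on no computation. Automata with no computation are trivial cases of what follows. A computation is *simple* if it repeats no state. Every computation decomposes into a simple computation with the same last state and some simple cycles.

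We say that $W$ is *bounded at $u$* if the values $F(u)$ of its computations are bounded below. By decomposition and pumping, this holds exactly when every simple cycle has nonnegative weight at $u$. These valuations therefore form a computable convex polyhedron $\mathrm{Bd}(W)$.

**Lemma 4.2.**

1. The valuations refuted by no computation of $W$ form a computable convex polyhedron. It is defined by the weights of the simple cycles and simple computations.
2. Let $L$ be regular and let $W_1,\dots,W_m$ be affine automata. Consider the valuations $u\in\bigcap_i\mathrm{Bd}(W_i)$ for which some word of $L$ has a computation refuting $u$ in every $W_i$. They form a computable polyhedral set.

*Proof.* Outside $\mathrm{Bd}(W)$, some computation has negative weight. Inside it, deleting a cycle from a refuting computation leaves a refuting computation. This proves part 1.

For part 2, form the product of the $W_i$ with an automaton for $L$. A cycle of the product projects to a closed walk in each $W_i$, so deleting it increases none of the weights at $u$. It therefore suffices to consider the finitely many simple accepting runs of the product. Each contributes a convex polyhedron. ∎

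Quantifying universally over words is harder. No finite set of words need suffice, as Example 2.5 suggests.

**Proposition 4.3.** Let $W$ be an affine automaton and $L$ a regular language. The set
$$G=\{u\in\mathrm{Bd}(W):\text{every word of }L\text{ has a computation refuting }u\}$$
is polyhedral and computable.

The proof uses two published theorems.

- **Limitedness** [Has82]. Given a finite automaton with transition costs in $\{0,1\}$, one can decide whether there is an $N$ such that every accepted word has an accepting run of cost at most $N$.
- **Finite antichains** [Mac01, Theorem 1.2]. The upward-closed subsets of $\mathbb N^m$, ordered by inclusion, contain no infinite antichain.

By Dickson's lemma, these subsets contain no infinite strictly increasing chain either. Ramsey's theorem then gives:

$(*)$ Every infinite sequence of upward-closed subsets of $\mathbb N^m$ has an infinite non-increasing subsequence.

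*Proof of Proposition 4.3.*

*Making the weights nonnegative.* For $u\in\mathrm{Bd}(W)$, let $h_s(u)$ be the least weight of a walk from the initial state to state $s$. It is attained by a simple walk, and it is zero for the initial state. A transition from $s$ to $s'$ with term $f$ has *reduced weight*
$$h_s(u)+f(u)-h_{s'}(u)\ge0.$$

Partition $\mathrm{Bd}(W)$ according to which simple walks attain the minima and which reduced weights vanish. This gives finitely many computable polyhedral cells. It suffices to compute $G\cap C$ for each cell $C$.

On $C$, each $h_s$ is a term, and each reduced weight is either always zero or always positive. Call the transitions of the second kind *costly*, and let $g_1,\dots,g_m$ be their reduced weights.

A computation has *signature* $(s,k)$, with $k\in\mathbb N^m$, if it ends in $s$ and uses the $i$-th costly transition $k_i$ times. Its weight at $u\in C$ is then
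$$h_s(u)+\sum_i k_i\,g_i(u).\tag{1}$$
We consider all pairs $(s,k)$ with $s$ accepting as signatures. We order those with the same state componentwise, and call $\sum_i k_i$ the *size*.

Let $\mathrm{Ref}(u)$ be the set of signatures for which (1) is negative, or is zero with $s$ strict. Since every $g_i(u)$ is positive, $\mathrm{Ref}(u)$ is finite and downward closed.

*Profiles.* For a word $w$, let $U_n(w)$ be the upward closure of the signatures of size at most $n$ of the computations on $w$. This set grows with $n$. Put
$$\mathcal T_n=\{U_n(w):w\in L\}.$$
For each signature, the words that have a computation with that signature form an effectively regular language. Hence the finite family $\mathcal T_n$ is computable, with each member represented by its minimal elements.

Call an upward-closed set $T$ *stable* if, for every $N$, some $w\in L$ satisfies $U_N(w)\subseteq T$.

*Stability of $T\in\mathcal T_n$ is decidable.* Take the product of $W$ with an automaton for $L$, and also store each $\min(k_i,n)$. This information determines whether the signature belongs to $T$, because the minimal elements of $T$ have size at most $n$. Accept when both components accept and the signature is outside $T$. Give cost 1 to the costly transitions and cost 0 to the others.

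The set $T$ is unstable exactly when there is an $N$ such that every word of $L$ has a computation whose signature is outside $T$ and has size at most $N$. Equivalently, the new automaton accepts all of $L$ and is limited. Both conditions are decidable.

*For some $n$, every member of $\mathcal T_n$ is stable.* Otherwise, choose for each $n$ a word $w_n\in L$ such that $T_n=U_n(w_n)$ is unstable. Applying $(*)$ to each accepting state in turn gives indices $n_1<n_2<\cdots$ with
$$T_{n_1}\supseteq T_{n_2}\supseteq\cdots.$$
Given $N$, choose $n_j\ge N$. Then $U_N(w_{n_j})\subseteq T_{n_j}\subseteq T_{n_1}$. So $T_{n_1}$ is stable, a contradiction.

*Computing the answer.* We can thus find such an $n$ by trying $n=0,1,2,\dots$. We claim that
$$G\cap C=\{u\in C:\text{every }T\in\mathcal T_n\text{ has a minimal element in }\mathrm{Ref}(u)\}.\tag{2}$$
By (1), the right-hand side is a computable polyhedral set. It is contained in $G$, because each minimal element of $U_n(w)$ is the signature of a computation on $w$.

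Conversely, let $u\in C$ and suppose that some $T\in\mathcal T_n$ has no minimal element in $\mathrm{Ref}(u)$. Since $\mathrm{Ref}(u)$ is downward closed, it is disjoint from $T$. Let $N$ bound the sizes of its elements. By stability, some $w\in L$ has $U_N(w)\subseteq T$. A computation on $w$ refuting $u$ would have its signature in both $U_N(w)$ and $\mathrm{Ref}(u)$, which is impossible. Thus $u\notin G$. ∎

### 4.2. Certificates of Infeasibility

Write each atom as $\alpha\cdot\nu+f\succ0$, where $\nu$ is the vector of clock values. With $\mathbf 1_x$ the unit vector of clock $x$:

- $x\succ a$ has $(\alpha,f)=(\mathbf 1_x,-a)$;
- $x\prec b$ has $(\alpha,f)=(-\mathbf 1_x,b)$;
- a parameter atom has $\alpha=\mathbf 0$.

For a set $S$ of atoms, $\alpha(S)$ and $f(S)$ denote the corresponding sums.

Fix steps $(g_1,Y_1)\cdots(g_n,Y_n)$. Let $r(x,j)$ be the greatest $i<j$ with $x\in Y_i$, or $0$ if there is none. Select a set $S_j$ of atoms from each guard $g_j$.

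For $0\le i\le n$, consider the atoms on $x$ selected at steps $j$ with $r(x,j)\le i<j$. Let $z_i(x)$ be the number of lower atoms among them minus the number of upper atoms. Equivalently,
$$z_n=\mathbf 0,\qquad z_{i-1}=z_i[Y_i]+\alpha(S_i).\tag{3}$$

The selection is a *certificate* if every $z_i$ lies in $\{-1,0,1\}^X$ and satisfies $z_i\cdot\mathbf 1\le0$. Put $F_j=\sum_{i\le j}f(S_i)$. The *weight* of the certificate is $F_n$. The certificate *refutes* $u$ if $F_n(u)<0$, or if $F_n(u)=0$ and a strict atom is selected.

**Lemma 4.4.** For any certificate and any run at $u$ along the first $j$ steps,
$$F_j(u)\ge z_j\cdot\nu_j.$$
The inequality is strict if one of $S_1,\dots,S_j$ contains a strict atom.

*Proof.* For $i\le j$, the run satisfies the atoms of $S_i$. By (3),
$$f(S_i)(u)\ \ge\ -\alpha(S_i)\cdot\mu_i\ =\ z_i\cdot\nu_i-z_{i-1}\cdot\nu_{i-1}-\delta_i\,(z_{i-1}\cdot\mathbf 1)\ \ge\ z_i\cdot\nu_i-z_{i-1}\cdot\nu_{i-1}.$$
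The first inequality is strict if $S_i$ contains a strict atom. Sum over $i$ and use $\nu_0=\mathbf 0$. ∎

Let $t_j$ be the time of step $j$, with $t_0=0$. Feasibility is a system of difference constraints on $t_0,\dots,t_n$. Its *constraint graph* has vertices $0,\dots,n$ and the following arcs:

- $r(x,j)\to j$, of weight $b$, for each atom $x\prec b$ of $g_j$;
- $j\to r(x,j)$, of weight $-a$, for each atom $x\succ a$ of $g_j$;
- a loop on $j$, of weight $f$, for each atom $f\succ0$ of $g_j$;
- an *order arc* $j\to j-1$, of weight $0$, for each $j\ge1$.

By the usual criterion for difference constraints, the steps are infeasible at $u$ exactly when some simple cycle is *violated*. This means that its weight at $u$ is negative, or is zero and the cycle uses a strict atom.

**Lemma 4.5.** The atoms on a simple cycle of the constraint graph form a certificate of the same weight. Consequently, a finite sequence of steps is infeasible at $u$ if and only if some certificate refutes $u$.

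*Proof.* The atoms counted in $z_i(x)$ all have the same endpoint $r(x,j)$. A simple cycle enters and leaves this vertex at most once. So at most one lower atom and one upper atom are counted, and $z_i(x)\in\{-1,0,1\}$.

The atoms counted in $z_i$ are exactly those whose arcs cross between $\{0,\dots,i\}$ and $\{i+1,\dots,n\}$. Upper atoms cross forwards, while lower atoms and order arcs cross backwards. A cycle crosses equally often in both directions, so $z_i\cdot\mathbf 1\le0$.

Infeasibility therefore yields a refuting certificate. The converse is Lemma 4.4 with $j=n$. ∎

### 4.3. Testing for Deadlocks

Deadlocks need separate treatment. Suppose that an edge with guard $x\le p$ is followed by one with guard $x\le1$, without resets. The values $p=1$ and $p=2$ give the same finite paths, but only the second can block after one edge.

Add a clock $x_0$, reset on every edge, and add the atom $x_0\ge0$ to every guard. This changes neither the behaviours nor the sets $K_H$. The *blockers* of a guard $g$ are the following guards:

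- the negation of each parameter atom of $g$;
- for each pair of atoms $x\succ a$ and $y\prec b$ of $g$, the guard $x\le a\wedge y>b$ if both atoms are non-strict, and $x\le a\wedge y\ge b$ otherwise.

A *test* for a location $\ell$ is a sequence of steps without resets that lists, in any order, one blocker for each edge leaving $\ell$. Each location has finitely many tests.

**Lemma 4.6.** A path $\pi$ ending in $\ell$ belongs to $\mathrm{Dead}(u)$ if and only if $\pi\sigma$ is feasible at $u$ for some test $\sigma$ for $\ell$.

*Proof.* Let $\nu$ be the vector of clock values after a run along $\pi$, so that $\nu(x_0)=0$. We show that no delay from $\nu$ satisfies a guard $g$ if and only if some delay from $\nu$ satisfies a blocker of $g$. The lemma follows by sorting the delays obtained for the different edges.

If a parameter atom of $g$ fails, both statements hold, so assume that none fails. Each clock atom defines a half-line of real numbers $\delta$, and the atom $x_0\ge0$ defines $\delta\ge0$. These half-lines have empty intersection exactly when some pair $x\succ a$, $y\prec b$ satisfies
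$$a(u)-\nu(x)>b(u)-\nu(y),$$
where equality is also allowed if one of the two atoms is strict.

A delay satisfying the blocker of this pair implies this inequality. Conversely, suppose that the inequality holds. If its left-hand side is negative, it still holds with $x_0\ge0$ in place of $x\succ a$. We may thus assume that $\delta=a(u)-\nu(x)$ is nonnegative, and this delay satisfies the blocker. ∎

### 4.4. Short Certificates

A *suffix* is a single edge or a test. We need to decide feasibility of $\pi\sigma$, where $\pi$ is a feasible path and $\sigma$ is a suffix. The weights of certificates for such sequences need not be bounded below. Bounded spread lets us restrict the certificates so that they are.

For a set $P$ of lower bounds, let $K_{H,P}$ consist of the $u\in K_H$ at which exactly the lower bounds in $P$ are positive. A *$P$-atom* is a lower atom whose bound is in $P$. Put $B=|X|(H+1)$.

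Let $\pi$ have length $n$, and let $r(y)$ be the last step of $\pi$ that resets $y$, or $0$ if there is none. A suffix resets no clock before its last step, so $r(y,j)=r(y)$ at every step $j>n$ of $\pi\sigma$.

A certificate of $\pi\sigma$ is *short* if it has the following property: whenever it selects an upper atom on a clock $y$ in $\sigma$, it selects at most $B$ $P$-atoms at steps $r(y)+1,\dots,n$.

**Lemma 4.7.** Let $u\in K_{H,P}$ and let $\sigma$ be a suffix.

1. If $\pi\sigma$ is infeasible at $u$, then a short certificate refutes $u$.
2. The weights at $u$ of the short certificates of $\pi\sigma$ are bounded below, uniformly over $\pi\in\mathrm{Paths}(u)$.

*Proof.* For part 1, take a violated simple cycle and suppose that its certificate is not short. It then selects an atom $y\prec b$ at a step $j^*>n$, and more than $B$ $P$-atoms at steps $r(y)+1,\dots,n$. Some clock $x$ carries at least $H+2$ of these atoms.

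The cycle leaves each vertex at most once, so these atoms occur at distinct steps. Choose $H+2$ of them, say $x\succ a_k$ at step $j_k$, with
$$r(y)<j_1<\dots<j_{H+2}\le n.$$
The cycle also enters each vertex at most once, so the vertices $r_k=r(x,j_k)$ are distinct. It follows that $j_{k-1}\le r_k$ for $k\ge2$, since otherwise $r_{k-1}=r_k$.

Now form another simple cycle. Take the arc $r(y)\to j^*$, and descend to $r(y)$ through the arcs $j_k\to r_k$ for $k=H+2,\dots,2$, filling the gaps with order arcs. Its weight at $u$ is
$$b(u)-\sum_{k=2}^{H+2}a_k(u).$$
The term $b$ is a bound of $\mathcal A$, so $b(u)\le H\min_k a_k(u)$. The sum has $H+1$ positive terms, and the weight is therefore negative. The certificate of this cycle selects only $H+1$ lower atoms, so it is short.

For part 2, let $M$ bound the absolute values at $u$ of all terms in atoms of $\mathcal A$. Fix a short certificate of $\pi\sigma$ and a run along $\pi$. Let $r$ be the minimum of $n$ and the values $r(y)$, over the clocks $y$ with an upper atom selected in $\sigma$. We split the weight into three parts.

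*Steps before $r$.* There are none if $r=0$, so suppose that $r\ge1$. If $z_{r-1}(x)=-1$, an atom $x\prec b$ is selected at a step $j\ge r$ with $r(x,j)<r$. By the choice of $r$, we have $j\le n$, so the run satisfies this atom. As $x$ is not reset at steps $r,\dots,j-1$, we get $\nu_{r-1}(x)\le M$. Lemma 4.4 now gives $F_{r-1}(u)\ge-|X|M$.

*Steps $r+1,\dots,n$.* The run satisfies all atoms at these steps. Upper atoms and parameter atoms therefore contribute nonnegative weights. So do lower atoms whose bounds are not positive at $u$. At most $B$ other atoms are selected, and together they contribute at least $-BM$.

*Step $r$ and the suffix.* The number of atoms here is bounded independently of $\pi$, and each contributes at least $-M$. ∎

### 4.5. The Algorithm and Its Correctness

*Proof of Theorem 4.1.* Let $R=\mathrm{Paths}(v)$. The sets $K_{H,P}$ are polyhedral and partition $K_H$, so we treat one $P$ at a time.

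For each suffix $\sigma$, we construct an affine automaton $W_\sigma$. It reads the words $\pi\#$, where $\pi\in R$ and $\#$ is an end marker, and guesses a short certificate of $\pi\sigma$. After $i$ edges, its state holds:

- a state of the region automaton for $R$;
- the vector $z_i$, subject to the conditions defining a certificate;
- a bit recording whether a strict atom has been selected;
- for each clock, the number of $P$-atoms selected at steps after its last reset, capped at $B+1$.

A fresh initial state guesses $z_0$. On an edge, the automaton chooses $S_i$ and $z_i$ subject to (3), and pays $f(S_i)$. On $\#$, it chooses the selection in $\sigma$, checks the remaining conditions and shortness, and pays the remaining weight. It ends in a strict state exactly when a strict atom was selected.

By Lemmas 4.5 and 4.7(1), for $u\in K_{H,P}$ and $\pi\in R$,
$$\pi\sigma\text{ is infeasible at }u\iff\text{some computation of }W_\sigma\text{ on }\pi\#\text{ refutes }u.\tag{4}$$

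The algorithm has four stages.

**1. No path is lost.** The same construction, with no suffix and no counters, guesses all certificates of paths in $R$. By Lemmas 4.5 and 4.2(1),
$$\mathrm{Inc}=\{u:R\subseteq\mathrm{Paths}(u)\}$$
is a computable convex polyhedron. From now on, restrict to $\mathrm{Inc}\cap K_{H,P}$. By Lemma 4.7(2), every $W_\sigma$ is bounded at every point of this set.

**2. No path is gained.** For each edge $e$, let $L_e$ be the regular set of those $\pi\in R$ for which $\pi e$ is a path outside $R$. A shortest path in $\mathrm{Paths}(u)\setminus R$, if there is one, has the form $\pi e$ with $\pi\in L_e$. We must therefore require $\pi e$ to be infeasible for every $e$ and every $\pi\in L_e$. By (4), Proposition 4.3 applied to $W_e$ and $L_e\#$ computes this condition. This gives the second set in the theorem.

**3. No deadlock is gained.** Let $R_\ell$ be the set of paths of $R$ that end in $\ell$. By Lemma 4.6, we must require $\pi\sigma$ to be infeasible for every location $\ell$, every test $\sigma$ for $\ell$, and every $\pi\in R_\ell\setminus\mathrm{Dead}(v)$. This is again computed by (4) and Proposition 4.3.

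**4. No deadlock is lost.** A deadlock at $\ell$ is lost exactly when some $\pi\in R_\ell\cap\mathrm{Dead}(v)$ makes $\pi\sigma$ infeasible for all tests $\sigma$ for $\ell$. By (4), Lemma 4.2(2) computes the valuations where this happens, and we remove them.

By Lemma 2.2, what remains is $\mathrm{Pres}(v)\cap K_{H,P}$. ∎

## 5. Decidability Results for Deterministic PTA

### 5.1. Domains of Bounded Spread

**Theorem 5.1.** Let $\mathcal A$ be a deterministic PTA, $v$ a valuation, and $D$ a polyhedral domain of bounded spread. The valuations in $D$ with the same language as $v$, equivalently the same traces, form a computable polyhedral set. The four preservation problems are decidable over $D$.

*Proof.* Find $H$ with $D\subseteq K_H$ by trying successive values. Compute $(\mathrm{Pres}(v)\cap D)\setminus\{v\}$ as a finite union of nonempty convex polyhedra. The non-robust problems ask whether this union is nonempty.

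The robust problems have a positive answer exactly when $v\in D$ and $v$ lies in the closure of one of these polyhedra. Necessity holds because the union is finite. For sufficiency, let $u$ be any point of such a polyhedron. Each defining inequality holds at $u$ and holds non-strictly at $v$, so it holds on $(v,u]$. ∎

For traces, the same proof applies whenever no two edges share their source, action and target. The second set of Theorem 4.1 gives the same results for the language of all finite runs.

Theorem 5.1 also makes the behavioural cartography of [AF10] exact for these automata and domains. Repeatedly choose an uncovered valuation of $D$ and remove its preservation set. Every round terminates and removes one whole language class. The process therefore ends exactly when finitely many languages occur on $D$.

**Remark 5.2.** The synthesis of language-preserving valuations in Theorem 5.1 needs determinism. Take an instance of the undecidable reachability problem of [Mil00], in which clocks are compared with constants and with one parameter $p\in[1,2]$. Label all edges $\mathsf a$. Add an unguarded $\mathsf a$-loop to each location, and a $\mathsf b$-loop with guard $p\le2$ to the target.

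The domain $[1,3]$ has bounded spread, and the language at $p=3$ is $\{\mathsf a^\omega\}$. This language is preserved throughout the domain exactly when no $p\in[1,2]$ reaches the target.

### 5.2. Robust Preservation

**Theorem 5.3.** The robust language and trace preservation problems are decidable for deterministic PTA at non-degenerate reference valuations, with no restriction on the domain.

*Proof.* By non-degeneracy, the lower bounds that are positive near $v$ are exactly those positive at $v$. Choose $H\ge1$ strictly larger than all ratios $f(v)/a(v)$, where $f$ is a bound and $a$ is a lower bound positive at $v$. Then $K_H$ contains all valuations sufficiently close to $v$. Any preserving segment can be shortened to lie in $K_H$, so Theorem 5.1 applies. ∎

In particular, both robust problems are decidable at *every* reference valuation for deterministic U-PTA, in which parameters occur only in upper bounds.

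### 5.3. Preservation on a Neighbourhood

One may also ask that *all* small changes of the parameters preserve the behaviour. This question has the same complexity as reachability in timed automata. Numbers are written in binary, and distances use the maximum norm.

**Theorem 5.4.** Given a deterministic PTA and a non-degenerate valuation $v$ with positive entries, it is PSPACE-complete to decide whether the language is constant on a neighbourhood of $v$. If it is, then it is constant on a ball of radius $2^{-s^{O(1)}}$ around $v$, where $s$ is the input size. The same holds for traces.

*Proof.* Call a number *exponential* if it is at most $2^{s^{O(1)}}$. Let $q$ be the least common denominator of the entries of $v$, and let $V$ be the least integer that exceeds every entry by at least 1. Write $\|f\|$ for the sum of the absolute values of the coefficients of a term $f$, including its constant.

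If $f(v)\ne0$, then $|f(v)|\ge1/q$. Hence, within distance $1/(2q\|f\|)$ of $v$, the term $f$ keeps its sign and has absolute value at least $1/(2q)$.

By non-degeneracy, there is thus an exponential $H\ge q$ such that the ball of radius $1/H$ around $v$ lies in a single $K_{H,P}$. The automata of Section 4.5 then have exponentially many states. Choose an exponential $N\ge H$ that bounds the norms of the weights of all their simple cycles and simple computations. Put
$$N'=N(1+2qNV).$$
Let $\mathcal B$ and $\mathcal B'$ be the closed balls around $v$ of radii $1/(2qN)$ and $1/(2qN')$. They lie in the positive orthant, because the entries of $v$ are at least $1/q$.

*Bounding the relevant terms.* Suppose that $v$ is interior to $\mathrm{Inc}$. A term that is nonnegative on a neighbourhood of $v$ is either positive at $v$ or identically zero. Applied to the inequalities defining $\mathrm{Inc}$, this gives $\mathcal B\subseteq\mathrm{Inc}$.

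Every $W_\sigma$ is therefore bounded on $\mathcal B$. By the same observation, the weight of each of its simple cycles is either identically zero or at least $1/(2q)$ on $\mathcal B$. A simple computation has weight at least $-NV$ there. So the decomposition of a computation refuting a point of $\mathcal B$ contains at most $2qNV$ nonzero cycles, and its weight has norm at most $N'$.

Call two points of $\mathcal B$ *equivalent* if they give the same sign to every term of norm at most $N'$. Equivalent points are refuted by the same computations. By (4) and the four stages of the algorithm, either both belong to $\mathrm{Pres}(v)$ or neither does.

*The radius.* Suppose that $v$ is interior to $\mathrm{Pres}(v)$, and hence to $\mathrm{Inc}$. For $u\in\mathcal B'$, all points of $(v,u]$ are equivalent, and those close to $v$ lie in $\mathrm{Pres}(v)$. Thus $u\in\mathrm{Pres}(v)$. We conclude that $v$ is interior to $\mathrm{Pres}(v)$ if and only if $\mathcal B'\subseteq\mathrm{Pres}(v)$.

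*Small counterexamples.* If this inclusion fails, it fails at a point of polynomial bit size. There are two cases.

- If $v$ is not interior to the convex set $\mathrm{Inc}$, then one of the $2d$ centres of the facets of $\mathcal B'$ is outside $\mathrm{Inc}$.
- Otherwise, some equivalence class meets $\mathcal B'$ and avoids $\mathrm{Pres}(v)$. Its intersection with $\mathcal B'$ is defined by inequalities that each have polynomial size. It therefore contains a rational point of polynomial size, regardless of the number of inequalities [Sch86, Chapter 10]. Strict inequalities are handled by maximizing one common slack variable, bounded by 1.

*Membership in PSPACE.* It remains to enumerate the points $u\in\mathcal B'$ of polynomial size and test whether each lies in $\mathrm{Pres}(v)$.

For guards without diagonal constraints, the zone construction with maximal-constant extrapolation [DT98, Bou04] gives a deterministic automaton for the feasible sequences of steps. Its states have polynomial size, and its transitions are computable in polynomial time.

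Guess a path edge by edge, maintaining its zones for $u$ and for $v$. Report a difference if exactly one zone is empty, or if exactly one admits a feasible test for the current location. Tests have polynomial length and can be enumerated. By Lemmas 2.2 and 4.6, this procedure recognizes $u\notin\mathrm{Pres}(v)$ in nondeterministic polynomial space. Savitch's theorem gives the upper bound.

*Hardness.* Reachability in timed automata is PSPACE-hard [AD94]. Given an instance, add an idle loop to every location and a loop with guard $p>1$ to the target. Give all edges distinct actions. The language is constant around $p=1$ exactly when the target is unreachable. ∎

## 6. Conclusion and Perspectives

For deterministic PTA, the set sought by the inverse method can be computed exactly on every polyhedral domain of bounded spread. The table summarizes our results for this class, with arbitrarily many clocks and rational parameters. Each entry holds for both languages and traces.

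| Problem | Domain of bounded spread | Unrestricted domain, non-degenerate $v$ | Unrestricted domain, arbitrary $v$ |
|---|---|---|---|
| Preservation | decidable (Th. 5.1) | *undecidable* (Th. 3.1) | *undecidable* (Th. 3.1) |
| Robust preservation | decidable (Th. 5.1) | decidable (Th. 5.3) | *undecidable* (Th. 3.1) |

**Future Works.** Our termination proof for Proposition 4.3 gives no complexity bound, so we leave open the complexity of synthesis and of the problems in Theorems 5.1 and 5.3. The reduction of Section 3 uses many parameters. It would be useful to know whether bounded spread can be dropped for deterministic PTA with a single parameter. Finally, formula (2) describes an under-approximation for every $n$, and the stability test certifies that it is exact. This may offer a way to add acceleration and a stopping criterion to implementations of the inverse method.
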